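# CHANCE CONFOUNDERS: THE EXACT PRICE OF SAME-DATA INFERENCE IN TEMPORAL CAUSAL DISCOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A search over $N$ time series finds chance correlations. It also finds *chance confounders*: unrelated series that happen to explain a real dependence away, or to create one when conditioned on. This paper computes their effect exactly when the record length $T$ is proportional to $\log N$. In well-conditioned Gaussian systems, each conditioning series chosen from the data can move Fisher's $z$-statistic by $(\log N)/T$ and no further. For an edge of strength $z$, the best worst-case $p$-value that is valid over all systems of in-degree $d$ is $\cosh\big((z-d\log N/T)_+\big)^{-T}$, to first order in the exponent. A procedure attaining this bound controls the false discovery rate in finite samples, on one unsplit trajectory, without faithfulness, a minimum edge strength or stationarity. A version that costs one all-pairs screen loses only a lower-order term for weak edges. For arbitrary mechanisms on finite alphabets, the threshold is set by Wyner's common information. In particular, some graphs can be recovered exactly although no procedure with error control can reliably report any of their edges.

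## 1 INTRODUCTION

Temporal causal discovery now runs on millions of series. VL-PCMCI (Anonymous, 2026) reaches this scale by screening all lagged pairs and passing the survivors to PCMCI (Runge et al., 2019). Its main source of error is statistical, because one trajectory selects the candidates, selects their conditioning sets and tests them.

That work leaves two questions open. Its Remark 9 observes that a union bound over all possible conditioning sets gives a valid level, whereas the cheaper level $\alpha/(NL)$ has no justification. Its Section B.7 asks for finite-sample control of the false discovery rate (FDR) and suggests splitting the data. Behind both is a basic question: how much evidence for an edge can one record contain, when any of $N$ series might be the confounder?

This paper answers that question. Put $r=(\log N)/T$ and measure correlations on Fisher's scale $z=\operatorname{artanh}\rho$. Choosing one *source* among $N$ produces a chance effect of about $\sqrt{2r}$. Choosing one *condition* among $N$ produces a shift of exactly $r$, and these shifts add. Hence $d$ unrelated series can erase any dependence with $z<dr$. When they can, no test can tell a direct edge from $d$ real common causes.

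There are three contributions.

1. **Error control without splitting.** One procedure controls the FDR for every $N$, every $T$ and every linear Gaussian system of in-degree $d$ (Theorem 1). A screened version runs in time $O(N^2T)$ (Theorem 4).
2. **The exact cost of reusing data.** Choosing $s$ conditioning series raises the valid threshold by $sr$ (Theorem 2). The union bound is wasteful, and the uncorrected level is invalid for general selection rules.
3. **The limit of certification.** The optimal worst-case $p$-value exponent is $\log\cosh(z-dr)_+$ (Theorem 3). For nonlinear mechanisms it is given by a relaxation of Wyner's common information (Theorem 5).

## 2 SAME-DATA INFERENCE AT SCALE

Let $X^j_t$ denote series $j$ at time $t$, and let $L$ bound the lags. A *candidate* is a triple $e=(i,j,\tau)$ with $i\ne j$ and $1\le\tau\le L$. It is *null* if there is no edge from $i$ to $j$ at any lag up to $\tau$. Reporting $e$ thus asserts that $i$ acts directly on $j$ within $\tau$ steps.

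**Assumption 1 (Sparse linear mechanisms).** Each series satisfies
$$X^j_t=\sum_{i,\ \tau\le L}a_{ij\tau}X^i_{t-\tau}+\varepsilon^j_t,$$
where $\varepsilon^j_t\sim\mathcal N(0,\sigma_j^2)$ is independent of the past and $\sigma_j>0$. At most $d$ series other than $j$ appear in this equation.

Error control needs nothing else. The system may be explosive, paths may cancel, and edges may be arbitrarily weak. The results on power and on data reuse need a second condition.

**Assumption 2 (Regular system).** The process is centered, stationary and Gaussian. For some $\kappa\ge1$, its autocovariance matrices satisfy $\|\Sigma(k)\|\le\kappa e^{-|k|/\kappa}$, and its spectral matrix $f(\omega)=\sum_k\Sigma(k)e^{-\mathrm ik\omega}$ has eigenvalues in $[1/\kappa,\kappa]$.

**Test statistic.** Fix a history length $h\ge L$. The record covers times $1-H,\dots,T$, where $H=L+h$. For a candidate $e$ and a set $S$ of series other than $i$ and $j$, put
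$$x_t=X^i_{t-\tau},\quad y_t=X^j_t,\quad V_t=(X^S_{t-1},x_t,y_t),\quad W_t=(X^S_{t-1},V_{t-1},\dots,V_{t-h}).$$
Let $z(e|S)$ be Fisher's transform of the partial correlation of $x_t$ and $y_t$ given $W_t$. Let $\hat z(e|S)$ be its least-squares version over $t=1,\dots,T$. The *strength* of $e$ is
$$z_e=\min_{|S|\le d}|z(e|S)|,$$
the counterpart of the signal parameter in Kalisch & Bühlmann (2007) and Anonymous (2026, Theorem 2).

**Asymptotic setting.** Limits are taken as $N\to\infty$ with $(\log N)/T\to r\in(0,\infty)$ and all other parameters fixed. Write $\psi(z)=\log\cosh z$, the mutual information of a Gaussian pair with correlation $\tanh z$. Define $\zeta_\gamma\ge0$ by $\psi(\zeta_\gamma)=\gamma r$. This is the threshold of a single correlation test at level $N^{-\gamma}$, and $\zeta_\gamma\approx\sqrt{2\gamma r}$ for small $r$.

## 3 CERTIFIED DISCOVERY: TEST, MINIMIZE, SELECT

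### 3.1 Evidence against every explanation

For given $e$ and $S$, let $W$ be the matrix with rows $W_t$, and let $Z$ be $W$ with the column $x$ added. Define
$$R_0=\min_b\|y-Wb\|^2,\qquad R_1=\min_b\big(\|y-Zb\|^2+\|b\|^2\big),$$
$$E(e,S)=\frac{R_0^{T/2}}{\det(I+Z^\top Z)^{1/2}\,(1+R_1)^{T/2+1}},\qquad E_e=\min_{|S|\le d}E(e,S).\tag{1}$$
Taking the minimum makes it unnecessary to estimate the target's parents correctly. The last step of Algorithm 1 is the e-BH procedure of Wang & Ramdas (2022).

**Algorithm 1** Certified discovery

Inputs: series $X$; bounds $d,L$; history length $h$; level $\alpha$

```
Compute E_e for every candidate e                     ▷ Equation (1)
Find the largest k such that at least k candidates have E_e ≥ N²L/(αk)
return those candidates (none if no such k ≥ 1 exists)
```

### 3.2 A version at the cost of the screen

The minimum in (1) ranges over up to $N^d$ sets. The *screened version* replaces it with a lower bound that the data certify. Its parameters are $\theta>0$, $K\ge2$ and $\Delta$, with $\eta=K(d+2)\theta<1$.

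1. Form the sample second-moment matrix of lags $0,\dots,H$ of all series. Join two series if their cross block has operator norm above $\theta$.
2. Check that this graph has maximum degree at most $\Delta$. Check also that, for every connected set of at most $d+2$ series, the corresponding submatrix has eigenvalues in $[2/K,K/2]$. If a check fails, report nothing.
3. Call $S$ *attached* if each of its members is connected to $i$ or $j$ within $S\cup\{i,j\}$. Run the selection step of Algorithm 1 on
$$\tilde E_e=c_T\min_{S\text{ attached},\,|S|\le d}\exp\Big\{T\psi\Big(\big(|\hat z(e|S)|+\tfrac12\log(1-\eta^2)\big)_+\Big)\Big\},$$
where $c_T=e^{-K^3}(1+KT)^{-(d+2)(h+1)}$.

Each candidate has a bounded number of attached sets, so the total time is $O(N^2T)$.

## 4 WHEN CAN AN EDGE BE CERTIFIED?

All proofs are in the Appendix.

### 4.1 Finite-sample error control

**Theorem 1 (Validity; proof in Section A.1).** *Under Assumption 1, $\mathbb E E_e\le1$ for every null $e$. Hence $\min(1,1/E_e)$ is a valid $p$-value, and Algorithm 1 has FDR at most $\alpha$, for all $N$ and $T$.*

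### 4.2 The shift law

**Theorem 2 (Shift law; proofs in Sections A.2 and A.3).** *Fix $s\ge1$, $u\ge0$ and $\delta\in(0,1)$. Let $h\ge C\log(2/\delta)$, where $C$ depends only on $s,L,\kappa$.*

*(a) For some $c>0$ and all large $N$, every candidate of every regular system satisfies*
$$P\Big(\max_{|S|\le s}|\hat z(e|S)-z(e|S)|\ge u+sr+\delta\Big)\le e^{-T(\psi(u)+c)}.$$

*(b) Let all series be independent Gaussian white noise, and let $e=(i,j,1)$. Then for all large $N$,*
$$P\Big(\max_{|S|\le s}\hat z(e|S)\ge u+sr-\delta\Big)\ge e^{-T(\psi(u)+\delta)}.$$

If $e$ is null and $S$ contains the target's other parent series, then $z(e|S)=0$. Taking $u=\zeta_\gamma$ in (a), and $u$ slightly smaller in (b), gives the following.

**Corollary 1 (Price of data reuse).** *Under Assumptions 1 and 2, let $e$ be null and $\gamma>0$. Let any rule choose at most $s$ conditioning series from the data. For large $N$, the probability that it includes the target's other parent series and obtains $|\hat z|\ge\zeta_\gamma+sr+\delta$ is at most $N^{-\gamma}$. No constant below $\zeta_\gamma+sr$ has this property for all rules.*

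A union bound gives $\zeta_{\gamma+s}$ instead. Take $N=10^6$, $T=4096$ and $s=6$, sizes used by Anonymous (2026), and $\gamma=1$. The first-order thresholds are 0.082 without correction, 0.102 by Corollary 1, and 0.218 by the union bound. The planted edges in that study have partial correlations near 0.155, between the last two values.

### 4.3 The optimal exponent

Let $P_z$ be the system in which $X^j_t=\tanh(z)X^i_{t-1}+\varepsilon^j_t$ has unit variance and all other series are independent standard white noise. Its only edge, $e=(i,j,1)$, has strength $z$.

Call a system *benign* if it satisfies Assumptions 1 and 2, has mutually independent noise terms, and is faithful to its time-series graph. Here $\kappa$ may depend on the fixed parameters but not on $N$.

**Theorem 3 (Exact limit of certification; proof in Section A.4).** *Fix $\delta\in(0,1)$, and choose $h$ as in Theorem 2 with $s=d$.*

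*(a) In every regular system, each candidate satisfies, with probability $1-o(1)$ uniformly,*
$$T^{-1}\log E_e\ge\psi\big((z_e-dr-\delta)_+\big)-o(1).$$

*(b) Let $L\ge2$ and $z>0$. Suppose a test rejects under $P_z$ with probability bounded away from zero. Then for all large $N$ there is a benign system in which $e$ is null and the test rejects with probability at least*
$$\exp\big\{-T\big[\psi\big((z-dr)_+\big)+\delta\big]\big\}.$$

*(c) Let $L\ge2$ and $0<z<dr$. Every procedure with FDR at most $\alpha$ on all benign systems reports nothing under $P_z$ with probability at least $1-2\alpha-o(1)$.*

Parts (a) and (b) match as $\delta\to0$. The test in (a) is valid on every system satisfying Assumption 1, while (b) applies to tests that are valid only on benign ones. Assuming faithfulness and stationarity therefore gains nothing in the worst-case exponent.

Part (c) separates recovery from certification. If $\psi(z)>2r$, the largest lagged sample correlation identifies the edge of $P_z$ with probability tending to one, by a union bound over pairs. The conditions $\psi(z)>2r$ and $z<dr$ hold together for some $r$ whenever $d>2z/\psi(z)$.

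**Corollary 2 (Recall; proof in Section A.4).** *Under Assumptions 1 and 2, suppose that $\Omega(N)$ candidates have $z_e\ge\zeta_1+dr+2\delta$. Then Algorithm 1 reports each of them with probability $1-o(1)$.*

With $O(N)$ discoveries among about $N^2L$ candidates, the Benjamini–Hochberg rule requires $p$-values of order $1/N$. By Theorem 3(b), no valid $p$-value can guarantee this at any strength below $\zeta_1+dr$.

**Theorem 4 (Screened version; proof in Section A.5).** *Under Assumption 1, the screened version has FDR at most $\alpha$ for all parameter values. For $r\le r_0(d,L,\kappa)$, its parameters can be chosen so that, on regular systems, Theorem 3(a) holds for $\tilde E_e$ with $dr+\delta$ replaced by $Cr\log^2(1/r)$, where $C=C(d,L,\kappa)$.*

Its recall threshold is thus $(1+o(1))\sqrt{2r}$ as $r\to0$. To first order this equals $\zeta_1$, the threshold of a test that is told there are no confounders.

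## 5 ARBITRARY MECHANISMS

Now let all series take values in a fixed finite alphabet. Replace Assumption 1 by the following: given the past, the law of $X^j_t$ is an arbitrary fixed function of the last $L$ values of $j$ and of at most $d$ other series. Call $e=(i,j,1)$ an *isolated edge with law $\pi$* if the pairs $(X^i_{t-1},X^j_t)$ are i.i.d. with law $\pi$ and independent of all other series.

For $(x,y)\sim\pi$, define
$$\Phi(R)=\inf\{I(x;y\mid U):\ I(U;x,y)\le R\},$$
where the infimum is over finite-valued $U$. This function vanishes exactly when $R$ is at least the *common information* $C(\pi)$ of Wyner (1975).

**Theorem 5 (Common-information threshold; proof in Section A.6).** *Fix $\delta>0$.*

*(a) For each alphabet there is a statistic $E_e$, not depending on $\pi$, with $\mathbb EE_e\le1$ whenever $e$ is null. For an isolated edge with law $\pi$, it satisfies $T^{-1}\log E_e\ge\Phi(dr)-\delta$ with probability tending to one, whatever the law of the other series.*

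*(b) Let $L\ge2$. For a large enough alphabet there is a system with an isolated edge of law $\pi$ on which every test of level $e^{-T(\Phi(dr)+\delta)}$ has power tending to zero. If $dr>C(\pi)$, the system can be chosen so that every test of level $\alpha$ has power at most $\alpha+o(1)$.*

The critical record length for certifying a prespecified isolated edge is therefore
$$T=\frac{d\log N}{C(\pi)}.$$
For a Gaussian pair, $C=z$ (Xu et al., 2016) and $\Phi(R)=\psi((z-R)_+)$ (Gastpar & Sula, 2019). Theorems 3 and 5 thus express the same law.

## 6 RELATED WORK

**Error control in causal discovery.** Maximizing a $p$-value over conditioning sets is an established device (Tsamardinos & Brown, 2008; Strobl et al., 2019). Error control in causal discovery is also the subject of Jahn et al. (2026). Theorem 1 combines that device with universal inference (Wasserman et al., 2020) and e-BH, none of which is new here. The new claims are its exact power, its optimality and its screened implementation. For large vector autoregressions, the guarantees of Hecq et al. (2023) and Uematsu & Yamagata (2025) are asymptotic. For independent samples, Gautier & Tsybakov (2011) obtain confidence sets from a sparsity bound and quantities computed from the data.

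**The price of an unknown adjustment set.** Kalisch & Bühlmann (2007) control all partial correlations by a union bound, and Berk et al. (2013) protect against arbitrary model selection. The closest results concern regression with independent observations. Cai & Guo (2017) show that confidence intervals for one coefficient have minimax length of order $T^{-1/2}+d(\log N)/T$. Their lower bound also hides a sparse set of confounding covariates. Bachoc et al. (2018) bound the selection cost by an additive correction under restricted isometry. Theorems 2 and 3 go beyond such order bounds. They give the exact constant at every exponential test level and for edges of any strength, and they allow feedback in time.

**Common information.** Lemma 4(a) is a sequential form of soft covering (Wyner, 1975; Cuff, 2013). Its Gaussian instance resembles successive encoding with sparse regression codes (Venkataramanan et al., 2014). The determinant bound in Lemma 1 is a deterministic relative of the converse of Gastpar & Sula (2019). Kocaoglu et al. (2020) separate direct effects from latent confounding by assuming that the confounder has low entropy. Here the information budget follows from counting, since the $N^d$ possible sets of observed confounders form a codebook.

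## 7 DISCUSSION AND LIMITATIONS

Recording more series raises the evidence an edge needs in two ways. The familiar cost, $\zeta_1$, pays for the number of possible causes. A second cost, $dr$, pays for the number of possible explanations. It applies even to one hypothesis fixed in advance. Splitting the record cannot avoid it, because Theorem 3(b) covers every test.

**Limitations and open directions.** Error control holds in finite samples, but the power results are asymptotic with $d$ and $L$ fixed. They ignore polynomial factors in $T$ that can be large in practice. The procedures need a bound on $d$, observed parents, and either Gaussian noise or finite alphabets. They certify an upper bound on an edge's lag. Corollary 1 concerns the worst selection rule and does not show that PCMCI's particular rule attains the bound. Two questions remain open: whether the exact exponent can be reached in time $O(N^2T)$, and whether an FDR procedure that does not threshold individual $p$-values can succeed below $\zeta_1+dr$.

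## REFERENCES

Anonymous. Scaling temporal causal discovery to millions of variables. Submitted to ICLR 2027, 2026.

F. Bachoc, G. Blanchard, and P. Neuvial. On the post selection inference constant under restricted isometry properties. *Electron. J. Stat.*, 2018.

R. Berk, L. Brown, A. Buja, K. Zhang, and L. Zhao. Valid post-selection inference. *Ann. Statist.*, 2013.

T. T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.*, 2017.

P. Cuff. Distributed channel synthesis. *IEEE Trans. Inf. Theory*, 2013.

M. Gastpar and E. Sula. Relaxed Wyner's common information. *IEEE Information Theory Workshop*, 2019.

E. Gautier and A. Tsybakov. High-dimensional instrumental variables regression and confidence sets. Preprint, 2011.

A. Hecq, L. Margaritella, and S. Smeekes. Granger causality testing in high-dimensional VARs: a post-double-selection procedure. *J. Financial Econometrics*, 2023.

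E. Jahn, V. Chandrasekaran, F. Eberhardt, and L. Schulman. Causal discovery with false positive error control. arXiv:2611.25376, 2026.

M. Kalisch and P. Bühlmann. Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *JMLR*, 2007.

M. Kocaoglu, S. Shakkottai, A. Dimakis, C. Caramanis, and S. Vishwanath. Applications of common entropy for causal inference. *NeurIPS*, 2020.

J. Runge, P. Nowack, M. Kretschmer, S. Flaxman, and D. Sejdinovic. Detecting and quantifying causal associations in large nonlinear time series datasets. *Science Advances*, 2019.

E. Strobl, P. Spirtes, and S. Visweswaran. Estimating and controlling the false discovery rate of the PC algorithm using edge-specific p-values. *ACM TIST*, 2019.

I. Tsamardinos and L. Brown. Bounding the false discovery rate in local Bayesian network learning. *AAAI*, 2008.

Y. Uematsu and T. Yamagata. Discovering the network Granger causality in large vector autoregressive models. *JASA*, 2025.

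R. Venkataramanan, T. Sarkar, and S. Tatikonda. Lossy compression via sparse linear regression: computationally efficient encoding and decoding. *IEEE Trans. Inf. Theory*, 2014.

R. Wang and A. Ramdas. False discovery rate control with e-values. *JRSS B*, 2022.

L. Wasserman, A. Ramdas, and S. Balakrishnan. Universal inference. *PNAS*, 2020.

A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

G. Xu, W. Liu, and B. Chen. A lossy source coding interpretation of Wyner's common information. *IEEE Trans. Inf. Theory*, 2016.

## APPENDIX

## A PROOFS FOR SECTIONS 4 AND 5

### A.1 Validity

*Proof of Theorem 1.* Let $e$ be null, and let $S$ consist of the parent series of $j$ other than $i$ and $j$. Then $W_t$ contains every parent of $y_t$. Put
$$q_{b,w}=(w/2\pi)^{T/2}\exp(-w\|y-Zb\|^2/2),$$
and let $q_*$ be its value at the true parameters. Row $t$ of $Z$ is determined by the past. Successive conditioning therefore gives $\mathbb E[q_{b,w}/q_*]=1$ for all $b$ and all $w>0$.

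Average over $b\sim\mathcal N(0,I/w)$ and over $w$ with density $e^{-w/2}/2$. This gives $\mathbb E[\bar q/q_*]=1$, where
$$\bar q=\pi^{-T/2}\,\Gamma(T/2+1)\det(I+Z^\top Z)^{-1/2}(1+R_1)^{-T/2-1}.$$
The true coefficient of $x$ is zero, so $q_*\le(2\pi eR_0/T)^{-T/2}$. Since $\Gamma(m+1)\ge(m/e)^m$, it follows that $E_e\le E(e,S)\le\bar q/q_*$.

Wang & Ramdas (2022) prove that e-BH has FDR at most $\alpha$, under arbitrary dependence, whenever the statistics are nonnegative and the null ones have mean at most one. Using $N^2L$ in place of the number of candidates only lowers the level. □

### A.2 The upper bound in the shift law

For a positive definite $2\times2$ matrix $\Omega$, let $z(\Omega)$ be Fisher's transform of its correlation. Let $D(\Omega,\Omega')=\frac12\log(\mu_1/\mu_2)$, where $\mu_1\ge\mu_2$ are the eigenvalues of $\Omega^{-1}\Omega'$.

**Lemma 1 (Fisher's transform is Lipschitz).** *Always $|z(\Omega)-z(\Omega')|\le D(\Omega,\Omega')$. If $\Omega'\preceq\Omega$, then $D(\Omega,\Omega')\le\frac12\log(\det\Omega/\det\Omega')$.*

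*Proof.* For $a\ge0$ and $v_\pm=(1,\pm a)$,
$$\tfrac12\log\frac{v_+^\top\Omega v_+}{v_-^\top\Omega v_-}=\operatorname{artanh}\frac{2a\Omega_{12}}{\Omega_{11}+a^2\Omega_{22}}.$$
Since $\mu_2\Omega\preceq\Omega'\preceq\mu_1\Omega$, the left side changes by at most $D$ when $\Omega'$ replaces $\Omega$. The supremum of the right side over $a$ is $\max(z(\Omega),0)$, and its infimum is $\min(z(\Omega),0)$. This proves the first claim unless the two correlations have opposite signs.

In that case the segment from $\Omega$ to $\Omega'$ contains a diagonal matrix $\Omega''$. Simultaneous diagonalization shows that $D(\Omega,\Omega')=D(\Omega,\Omega'')+D(\Omega'',\Omega')$, and the claim follows by adding the two bounds.

For the second claim, $\mu_1\le1$ gives $\mu_1/\mu_2\le1/(\mu_1\mu_2)$. □

Let $G_K$ be the following event: for every set of at most $s+2$ series, the sample second-moment matrix of their lags $0,\dots,H$ has eigenvalues in $[1/K,K]$.

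**Lemma 2 (Nondegeneracy).** *For every $A>0$ there is a $K$ such that $P(G_K^c)\le e^{-AT}$ for all regular systems and all large $N$.*

*Proof.* There are $e^{O(T)}$ sets. It suffices to treat one set with an arbitrarily large exponent.

The sum of squares of one series is stochastically at most $\kappa\chi^2_{T+H}$. This bounds the trace, and hence the largest eigenvalue, with the required probability.

Next fix a unit vector $v$. Apply it to $m=\lfloor T/(H+1)\rfloor$ windows that do not overlap in time. The resulting Gaussian vector has covariance at least $I/\kappa$. Its squared norm is therefore below $\epsilon T$ with probability at most $(C\epsilon)^{m/2}$, where $C=C(\kappa,H)$. Choose $\epsilon$ small. Given the bound on the largest eigenvalue, a net of size independent of $T$ extends the lower bound to all $v$. □

*Proof of Theorem 2(a).* Let $\nu=c_1\delta^2$, where $c_1=c_1(s,L,\kappa)$ is small. Constants $C$ in this proof depend only on $s,L,\kappa$.

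*Step 1: near and far series.* Put $w_{ab}=\sum_k|\Sigma_{ab}(k)|$, and call $a,b$ neighbors if $w_{ab}>\nu$. By Minkowski's inequality,
$$\sum_bw_{ab}^2\le\Big(\sum_k\|\Sigma(k)\|\Big)^2\le C.$$
So each series has at most $C/\nu^2$ neighbors.

Given $S$, let $S_0$ consist of its members connected to $i$ or $j$ by a chain of neighbors within $S\cup\{i,j\}$. Put $S_1=S\setminus S_0$, and call $S_0\cup\{i,j\}$ the *core*. The number of possible cores is bounded independently of $N$.

*Step 2: a comparison law.* Let $f_S$ be the spectral matrix of $V_t$. It is unitarily equivalent to a principal submatrix of $f$, so its eigenvalues lie in $[1/\kappa,\kappa]$. Its cross block between the core and $S_1$ has norm at most $(s+2)\nu$.

The core block $F$ extends analytically and boundedly to a strip around the real axis. It has a bounded inverse on a narrower strip. The degree-$h$ Fourier truncation $g$ of $F^{-1}$ therefore has uniform error at most $Ce^{-h/C}\le\nu$.

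Delete the cross block, replace $F$ by $g^{-1}$, and multiply the result by $1+C\nu$. This gives a spectral matrix $f_0$ with
$$f_S\preceq f_0\preceq(1+C'\nu)f_S.\tag{2}$$
Let $P_0$ be the corresponding Gaussian law of $V_{1-h},\dots,V_T$. The two covariance matrices also satisfy (2). Comparing the Gaussian densities gives
$$dP/dP_0\le e^{C\nu T}.\tag{3}$$

Under $P_0$ the core is independent of $S_1$. Its inverse spectral matrix is a positive definite trigonometric polynomial of degree $h$. By the matrix Fejér–Riesz theorem, the core is a vector autoregression of order $h$. Hence, given all earlier values of $V$ and given $X^S_{t-1}$,
$$(x_t,y_t)\sim\mathcal N(B_0W_t,\Omega_0).$$
Here $B_0W_t$ and $\Omega_0$ depend on $S$ only through the core. Conditional covariances are monotone in the joint covariance, so (2) and Lemma 1 give $|z(e|S)-z(\Omega_0)|\le C\nu\le\delta/4$.

*Step 3: a likelihood-ratio bound.* Let $\tilde\Omega$ be the sample second-moment matrix of $(x_t,y_t)-B_0W_t$. Let $\hat\Omega\preceq\tilde\Omega$ be that of the least-squares residuals. The maximized log-likelihood ratio of the Gaussian regression of $(x_t,y_t)$ on $W_t$, against $(B_0,\Omega_0)$, equals $T(J_1+J_2)$, where
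$$J_1=\tfrac12\big[\operatorname{tr}(\Omega_0^{-1}\tilde\Omega)-\log\det(\Omega_0^{-1}\tilde\Omega)-2\big],\qquad J_2=\tfrac12\log\frac{\det\tilde\Omega}{\det\hat\Omega}\ge0.$$

Let $G_S\supseteq G_K$ be the event that the sample second-moment matrix of $(W_t,x_t,y_t)$ has eigenvalues in $[1/K,K]$. On $G_S$, the maximizer lies in a fixed compact convex parameter set, on which the log-likelihood is $O(T)$-Lipschitz. Take a $1/T$-net of that set. It has $T^{O(1)}$ points, and the likelihood ratio at each point has $P_0$-mean one. Markov's inequality and (3) give, for every $v$,
$$P(G_S,\ J_1+J_2\ge v)\le T^{O(1)}e^{C\nu T}e^{-Tv}.\tag{4}$$

Put $D=D(\Omega_0,\tilde\Omega)$, and write the eigenvalues of $\Omega_0^{-1}\tilde\Omega$ as $\lambda e^{\pm D}$. Then
$$J_1=\lambda\cosh D-\log\lambda-1\ge\psi(D).$$
Two applications of Lemma 1 give
$$|\hat z(e|S)-z(e|S)|\le D+J_2+\delta/4.$$

*Step 4: two union bounds.* Put $u'=u+\delta/2$. The deviation in the theorem forces $D+J_2\ge u'+sr+\delta/4$ for some $S$. There are two cases.

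- If $D\ge u'$, then $J_1\ge\psi(u')$. This event depends only on the core. Apply (4) with $S=S_0$, and sum over the boundedly many cores.
- If $D<u'$, then $J_1+J_2\ge\psi(u')+sr+\delta/4$, because $\psi$ is 1-Lipschitz. Apply (4), and sum over at most $N^s=e^{T(sr+o(1))}$ sets.

The total probability is at most $T^{O(1)}e^{C\nu T}e^{-T\psi(u')}+P(G_K^c)$. Now $\psi(u')\ge\psi(u)+\psi(\delta/2)$. Choose $c_1$ so that $C\nu\le\psi(\delta/2)/2$, and apply Lemma 2 with $A=\psi(u)+1$. □

### A.3 Planting confounders

Let $(U_1,\dots,U_d,x,y)$ be finite-valued or nondegenerate Gaussian. Assume that the $U_l$ are independent and that
$$I(U_l;x,y\mid U_1,\dots,U_{l-1})<r\quad\text{for every }l.\tag{5}$$
Divide the series other than $i,j$ into $d$ groups of nearly equal size, and let $k=(k_1,\dots,k_d)$ pick one series from each group. Define three laws.

- Under $P$, the pairs $(X^i_{t-1},X^j_t)$ are i.i.d. copies of $(x,y)$. Each series in group $l$ is an independent i.i.d. sequence with the law of $U_l$.
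- The law $P_k$ is the same, except that the vectors $(X^k_{t-2},X^i_{t-1},X^j_t)$ are i.i.d. copies of $(U,x,y)$.
- The law $Q_k$ is obtained from $P_k$ by making $x$ and $y$ conditionally independent given $U$, with their conditional marginals unchanged.

In $Q_k$, the $d$ series in $k$ drive $i$ at lag 1 and $j$ at lag 2, and there are no other edges.

**Lemma 3 (Change of measure).** *Suppose $T^{-1}\log(dP'/dQ')\to J$ in $P'$-probability, and $P'(F)$ is bounded away from zero. Then for every $\delta>0$, eventually $Q'(F)\ge e^{-T(J+\delta)}$.*

*Proof.* Integrate $dQ'/dP'$ over the part of $F$ on which the log-ratio is at most $T(J+\delta/2)$. □

**Lemma 4 (Chance confounders).** *(a) The average of $P_k$ over $k$ is within $o(1)$ of $P$ in total variation.*

*(b) If $P(F)$ is bounded away from zero and $\delta>0$, then for large $N$,*
$$\max_kQ_k(F)\ge\exp\{-T[I(x;y\mid U)+\delta]\}.$$

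*Proof.* Enlarge the record to $T+O(1)$ complete copies of the shifted vector. This can only increase total variation. Then $dP_k/dP=\prod_l\Lambda_l$, where $\Lambda_l$ is the product over time of $p(U_l\mid x,y,U_{<l})/p(U_l)$, evaluated on the series $k_1,\dots,k_l$.

Plant the series one at a time. Fix $k_1,\dots,k_{l-1}$, and work under the law in which only these are planted. Conditionally on them and on $i,j$, the values of $\Lambda_l$ for the $m=\Theta(N)$ choices of $k_l$ are i.i.d. with mean one. Truncating at level $M$ and bounding the variance gives
$$\mathbb E\Big|\frac1m\sum_{k_l}\Lambda_l-1\Big|\le\sqrt{M/m}+2\,\mathbb E\big[\Lambda_l\mathbf 1\{\Lambda_l>M\}\big].$$
The last expectation equals $P_k(\Lambda_l>M)$.

Since the $U_l$ are independent, $T^{-1}\log\Lambda_l$ converges under $P_k$ to the information in (5). Take $M=e^{Tr''}$, with $r''$ strictly between that information and $r$. Both terms then tend to zero. Averaging over the earlier indices and summing over $l$ proves (a).

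By (a), $P_k(F)$ is bounded away from zero for some $k=k(N)$. Under $P_k$, $T^{-1}\log(dP_k/dQ_k)\to I(x;y\mid U)$. Lemma 3 gives (b). □

**The Gaussian construction.** Let $x,y$ have unit variances and correlation $\tanh z$. Then $x+y$ and $x-y$ are independent, with variance ratio $e^{2z}$. Fix $0<r'<r$. Write $x+y$ as a combination, with positive coefficients, of independent standard normals $U_1,\dots,U_d$ and an independent remainder, so that
$$\operatorname{Var}(x+y\mid U_1,\dots,U_l)=e^{-2lr'}\operatorname{Var}(x+y).$$
Keep $x-y$ independent of all these variables. Each information in (5) then equals $r'$. Given $U$, the pair $(x,y)$ has equal variances and Fisher transform $z-dr'$. Exchanging the roles of $x+y$ and $x-y$ gives $z+dr'$ instead.

*Proof of Theorem 2(b).* Use the second construction with $z=u$, with $s$ in place of $d$, and with $sr'>sr-\delta$. Under $P_k$, the vector $W_t$ for $S=k$ consists of $X^k_{t-2}$ and of variables independent of $(X^k_{t-2},x_t,y_t)$. Hence $\hat z(e|k)\to u+sr'$ in probability.

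By Lemma 4(a), the event in the theorem has probability tending to one under $P_u$. The normalized log-likelihood ratio of $P_u$ against independent white noise tends to $\psi(u)$. Lemma 3 completes the proof. □

### A.4 The optimal exponent

**Lemma 5 (From correlation to evidence).** *On $G_K$ with $s=d$, every $|S|\le d$ satisfies $E(e,S)\ge c_T\,e^{T\psi(\hat z(e|S))}$.*

*Proof.* Let $R$ be the least-squares residual sum of $y$ on $Z$. Then $R_0/R=\cosh^2\hat z(e|S)$.

On $G_K$, we have $R\ge T/K$, and the least-squares coefficient vector has squared norm at most $K^2$. Thus $R_1\le R+K^2$, which gives $(1+R_1)^{T/2}\le e^{K^3}R^{T/2}$.

Also $R_1\le\|y\|^2\le KT$, and $\det(I+Z^\top Z)\le(1+KT)^m$, where $m<(d+2)(h+1)$ is the number of columns of $Z$. Substituting these bounds in (1) proves the lemma. □

*Proof of Theorem 3.* (a) Combine Theorem 2(a) at $u=0$ with Lemmas 2 and 5, and note that $\log c_T=-O(\log T)$.

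(b) Use the first Gaussian construction. Take $r'=z/d$ if $z<dr$, and otherwise take $r'$ close to $r$. Then $I(x;y\mid U)=\psi(z-dr')$ is within $\delta/2$ of $\psi((z-dr)_+)$. Lemma 4(b), applied with $\delta/2$, gives the bound.

It remains to check that $Q_k$ is benign. It has in-degree $d$ and independent noise. It is regular because it consists of one fixed nondegenerate block and independent white noise. Within the block, $x$ and $y$ equal the same sum $\sum_lb_lU_l$, with all $b_l>0$, plus independent noise terms of equal variance. Condition on any proper subset of the $U_l$. Then:

- $x$ and $y$ have positive covariance;
- each remaining $U_l$ has positive covariance with $x$, with or without further conditioning on $y$, and symmetrically for $y$;
- two remaining $U_l$ have negative covariance given $x$, given $y$, or given both.

These are all the d-connections, so $Q_k$ is faithful.

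(c) With $r'=z/d$, we have $P_k=Q_k$. So the average of the $Q_k$ is within $o(1)$ of $P_z$. Every candidate is null under $P_z$ or under $Q_k$. For a nonempty output, the false-discovery proportions relative to these two graphs therefore sum to at least one.

Take expectations under $Q_k$ and average over $k$. The proportion relative to $Q_k$ has mean at most $\alpha$. The proportion relative to $P_z$ does not involve $k$, so its mean is at most $\alpha+o(1)$. The output is thus nonempty with probability at most $2\alpha+o(1)$ under the average law, and hence under $P_z$. □

*Proof of Corollary 2.* Since $\psi(\zeta_1+\delta)>r$, Theorem 3(a) gives $E_e\ge N^{1+c}$ with probability $1-o(1)$ for each such candidate, for some $c>0$. By Markov's inequality, at least half of them satisfy this with probability $1-o(1)$. The selection threshold in Algorithm 1 is then $O(N)$. □

### A.5 The screened version

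*Proof of Theorem 4.* *Validity.* Suppose the checks pass. Split any set of at most $d+2$ series into its connected components. The blocks between components form a matrix of norm at most $(d+2)\theta<1/K$. Hence $G_K$ holds with $s=d$.

Given $S$, let $S_0$ be its largest attached subset. Let $v$ be the residual of any linear combination of $x$ and $y$ after regression on the conditions for $S_0$. It is a combination of columns belonging to $S_0\cup\{i,j\}$, with coefficient vector of squared norm at most $K\|v\|^2/T$. Its vector $g$ of sample second moments with the columns of $S\setminus S_0$ therefore satisfies
$$\|g\|^2\le(d+2)^2\theta^2K\|v\|^2/T.$$

Adding those columns lowers $\|v\|^2/T$ by $g^\top M^{-1}g$, where the Schur complement $M$ is at least $I/K$. The relative decrease is thus at most $\eta^2$. The residual matrices satisfy
$$(1-\eta^2)\hat\Omega_{S_0}\preceq\hat\Omega_S\preceq\hat\Omega_{S_0},$$
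and Lemma 1 gives $|\hat z(e|S)-\hat z(e|S_0)|\le-\frac12\log(1-\eta^2)$. By Lemma 5, $\tilde E_e\le E_e$. Set $\tilde E_e=0$ when a check fails. Theorem 1 and the e-BH guarantee then give FDR control.

*Power.* Take $\delta=r$, and choose $h=O(\log(1/r))$ as in Theorem 2. By the Hanson–Wright inequality, a sample second moment of a regular system deviates from its mean by more than $a\le1$ with probability at most $2e^{-c(\kappa)Ta^2}$. So, with probability $1-o(1)$, all entries are within $C\sqrt r$ of their means. All blocks are then within $\epsilon=C(H+1)\sqrt r$ in operator norm.

Set $\theta=2\epsilon$, $K=4\kappa$ and $\Delta=(H+1)\kappa^2/\epsilon^2$. Joined series have population blocks of norm above $\epsilon$. Each row of the population matrix has norm at most $\kappa$, so the degree check passes. For small $r$, the eigenvalue check passes as well, and $\eta^2=O(r\log^2(1/r))\le1/2$.

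Finally, Theorem 2(a) gives $|\hat z(e|S)|\ge z_e-(d+1)r$ for all $|S|\le d$, with probability $1-o(1)$. Substituting in the definition of $\tilde E_e$ completes the proof. □

### A.6 Finite alphabets

*Proof of Theorem 5.* (a) Now let $W_t$ list the last $L$ values of $j$ and of the series in $S$. For a multinomial model with finitely many contexts, the likelihood averaged over uniform priors is at least $T^{-O(1)}$ times the maximized likelihood.

Define $E(e,S)$ as the averaged likelihood of $y_t$ given $(x_t,W_t)$, divided by the maximized likelihood of $y_t$ given $W_t$. Put $E_e=\min_{|S|\le d}E(e,S)$. The argument of Section A.1 gives $\mathbb EE_e\le1$ for null $e$. With $\hat I$ denoting empirical information,
$$\log E(e,S)\ge T\hat I(x;y\mid W)-O(\log T).$$

For an isolated edge, $(x_t,y_t)$ has law $\pi$ given the earlier pairs and all other series. These variables determine $W_t$. The quantity $T\hat I(W;x,y)$ is at most the maximized log-likelihood ratio of $(x_t,y_t)$ given $W_t$, against $\pi$. The averaging bound and Markov's inequality therefore give
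$$P\big(\hat I(W;x,y)\ge v\big)\le T^{O(1)}e^{-Tv}.$$

Fix $\epsilon>0$ and take a union bound over at most $N^d$ sets. With probability tending to one, every $S$ has $\hat I(W;x,y)\le dr+\epsilon$, and the empirical law of $(x,y)$ is within $\epsilon$ of $\pi$. The alphabet of $W$ is bounded, and information is continuous on the simplex. By compactness, the minimum of $I(x;y\mid W)$ over such laws has a limit of at least $\Phi(dr)$ as $\epsilon\to0$. This proves (a).

(b) The function $\Phi$ is convex, by time sharing between two choices of $U$. It is therefore continuous on $(0,\infty)$. Choose $U^*$ with $I(U^*;x,y)<dr$ and $I(x;y\mid U^*)\le\Phi(dr)+\delta/3$.

To divide the information equally, let $U_l=(A_l,U_l^*)$ with all components independent. Here $U_l^*$ is a copy of $U^*$, and $A_l$ is Bernoulli with mean $1/(d-l+1)$. The first index $J$ with $A_J=1$ is uniform on $\{1,\dots,d\}$. Generate $(x,y)$ from $U_J^*$ by its conditional law given $U^*$. Then $(x,y)\sim\pi$, and
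$$I(U_l;x,y\mid U_{<l})=I(U^*;x,y)/d<r,\qquad I(x;y\mid U)=I(x;y\mid U^*).$$

By Lemma 4(b), a test whose power is bounded away from zero along a subsequence has level at least $e^{-T(\Phi(dr)+2\delta/3)}$ along that subsequence. This proves the first claim.

If $dr>C(\pi)$, choose $U^*$ with $I(x;y\mid U^*)=0$. Then $P_k=Q_k$, and Lemma 4(a) proves the second claim. □
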